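# Split-Proof Budget-Feasible Mechanisms: The Price of Letting Divisible Agents Divide Themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget-feasible procurement from divisible agents admits constant approximation ratios when the auctioneer can afford each agent entirely. However, an agent who can sell part of her service can also sell different parts under different names. We ask what remains achievable by *split-proof* mechanisms, under which this never pays.

We assume that costs are linear, that valuations are public, separable and concave, that each name bids at most a fraction $\theta$ of the budget, and that agents can divide their service but cannot hide any of it. Under affordability alone ($\theta=1$), the optimal ratio for markets with at most $N$ agents is $(1+o(1))\ln N$. For linear valuations we determine it asymptotically for all $\theta$ with $\theta N\to\infty$. It is $(1+o(1))\,\Gamma(\theta\ln N)$, where
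$$\Gamma(\kappa)=\frac{t}{1-e^{-t}}\qquad\text{and $t\ge1$ solves}\qquad t=1+\kappa(1-e^{-t}).$$
In particular, the large-market ratio $e/(e-1)$ survives splitting exactly when $\theta\ln N\to0$. The upper bounds come from one deterministic mechanism, which treats every agent as a monopolist on the demand that the others leave unmet. We do not bound its running time. The lower bounds also hold for randomized mechanisms. If instead agents sell up to $k\ge N$ whole levels of service and $\theta=1$, the optimal deterministic ratio is exactly $N$.

## 1 Introduction

Suppose that an auctioneer with a budget $B$ wants to hire agents whose costs are private. In the model of Singer [13], she looks for a truthful mechanism that pays at most $B$ and approximates the value she could buy if she knew the costs. Amanatidis, Klumper, Markakis, Schäfer and Tsikiridis [1] study two versions of this problem in which agents can be hired partially.

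**Divisible Agents:** Any fraction of an agent's service can be bought. The ratios obtained in [1] are $4+2\sqrt3$ for separable concave valuations and $2$ for linear ones.

**Agents with Multiple Levels of Service:** Each agent offers $k$ levels, and a whole number of them is bought. The ratio obtained in [1] is $2+\sqrt3$.

These results rest on one assumption: each agent's entire service costs at most $B$. The assumption caps the bid of a *name*, but a service that the auctioneer can divide can also be divided by its owner. A firm can list its hours under two subsidiaries, and each of them may then bid $B$.

This manipulation is profitable. Take one agent with cost $B$ and a linear valuation. The Prune-&-Assign mechanism of [1] buys half of her service for $B/2$. If she offers two halves under two names and bids $B$ for each, it pays her the same $B/2$ for a quarter of her service.

We therefore ask: *what is affordability worth when agents decide for themselves what counts as one agent?*

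### 1.1 Our Contributions

Let bids be at most $\theta B$. The case $\theta=1$ is the assumption of [1], and $\theta\to0$ is the large-market assumption of Anari, Goel and Nikzad [2]. Agents may split their service among any number of names, but all of it must be offered.

- For separable concave valuations and at most $N$ agents, the optimal split-proof ratio lies between $\theta(\ln N-\ln(\ln N+2))$ and $\theta\ln N+23$ (Theorems 3.1 and 4.1). The lower bound uses only linear valuations and splits into two names. The upper bound is attained by a new mechanism, Clear-&-Retain.

- For linear valuations and $\theta N\to\infty$, the optimal ratio is $(1+o(1))\Gamma(\theta\ln N)$ (Corollary 4.1). The function $\Gamma$ increases from $\Gamma(0)=e/(e-1)$ through $\Gamma(1)\approx2.19$, and $\Gamma(\kappa)-\kappa\to1$. So small bids alone do not make a market large. They must be small compared with $B/\ln N$.

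- Still for $\theta N\to\infty$, concave valuations have the same asymptotic ratio when $\theta\ln N$ tends to $0$ or to $\infty$. They are strictly harder than linear ones when it tends to a constant in $(0,1.6]$ (Corollary 4.1).

- For deterministic mechanisms with whole levels, $\theta=1$ and $k\ge N$, the optimal ratio is exactly $N$ (Theorem 5.1). Under splitting, the two models of [1] are thus exponentially far apart.

The formula for $\Gamma$ reflects two sources of profit. A large agent can imitate a competitive market and collect whatever the mechanism would spend on it. She can also shed small pieces of her service one at a time and bid the cap for the remainder. We show that these two profits add up, and that a mechanism need only pay for these two.

### 1.2 Further Related Work

For indivisible agents with additive values, see Chen, Gravin and Lu [5] and Gravin et al. [7]. Anari et al. [2] proved that $e/(e-1)$ is optimal in large markets. Klumper and Schäfer [9] initiated the study of affordable divisible agents. Chan and Chen [4] gave logarithmic bounds when only one level per agent is affordable, and Neogi, Pashkovich and Swamy [12] studied sellers with several private costs. In all of these works the identities are fixed.

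False-name bidding was introduced to auction theory by Yokoo, Sakurai and Matsubara [15]. The closest work we know is by Liu et al. [10], who give a Sybil-proof budget-feasible mechanism for crowdsensing tasks. Garimidi, Neuder and Roughgarden [6] study Sybil-proof procurement of a fixed amount of work, and Zhang et al. [16] study the Sybil-proofness of adaptive clinching auctions. We know of no earlier tight bound on the cost of false names in budget-feasible procurement.

Several of our ingredients are borrowed. The measure $\mu$ in Section 3 is a rescaling of the logarithmic allocation rule of [2], and Lemma 4.2 adapts their hard distribution. The harmonic sum in Section 4 is in the spirit of [4]. Special treatment of the most valuable agent goes back to [13]. Offering menus that do not depend on one's own bid is a standard route to false-name-proofness [14]. Residual demand is familiar from oligopoly theory [8] and from clinching [3]. Clinching pays an agent the integral of her residual demand curve, whereas we pay her the monopoly revenue on it.

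## 2 Model and Preliminaries

### 2.1 Divisible Agent Model

We normalize $B=1$. An instance consists of $n\ge1$ agents with distinct names from an infinite ordered pool. Hiring a fraction $x_i\in[0,1]$ of agent $i$ costs her $c_ix_i$, where $c_i$ is private.

**Valuation Functions:** The auctioneer's value is $\sum_iv_i(x_i)$. Each $v_i$ is public, continuous, concave and non-decreasing, with $v_i(0)=0$ and $V_i:=v_i(1)>0$. We write $V=\sum_iV_i$.

**Cost Restrictions:** Costs and bids lie in $[0,\theta]$ for a known $\theta\in(0,1]$.

**Benchmark:** $\mathrm{OPT}$ is the maximum of $\sum_iv_i(x_i)$ subject to $\sum_ic_ix_i\le1$. We write $\mathrm{OPT}_T$ when only the agents in $T$ may be hired, and $\mathrm{OPT}_{-i}$ when $i$ is excluded. Note that $V_i\le\mathrm{OPT}\le\mathrm{OPT}_{-i}+V_i$.

A mechanism maps names, valuations and bids to an allocation $\mathbf x$ and payments $\mathbf p$. It is *individually rational* if $p_i$ is at least $x_i$ times the bid of $i$, and *budget-feasible* if $\sum_ip_i\le1$. It is *truthful* if bidding $c_i$ always maximizes $p_i-c_ix_i$.

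**Fact 2.1 (Myerson [11]).** *Fix a truthful, individually rational mechanism and the bids of all agents but $i$. Then $x_i$ is non-increasing in her bid, and $p_i(z)\ge zx_i(z)+\int_z^{z'}x_i(u)\,du$ for $0\le z\le z'\le\theta$.*

### 2.2 Splitting

A *split* of agent $i$ consists of $m\ge2$ lengths $\ell_j>0$ that sum to $1$, and valuations $v^1,\dots,v^m$ as above, such that
$$\sum_jv^j(1)=V_i\qquad\text{and}\qquad\sum_jv^j(x_j)\le v_i\Big(\sum_j\ell_jx_j\Big)\quad\text{for all }\mathbf x\in[0,1]^m.\tag{1}$$
That is, no value is hidden and none is created. Cutting $[0,1]$ into intervals of positive value is an example. A linear valuation splits only into linear ones.

The agent enters these parts under $m$ names, one of which may be her own, with arbitrary bids in $[0,\theta]$. Her utility is $\sum_jp_j-c_i\sum_j\ell_jx_j$.

**Definition 2.1.** A mechanism is *split-proof* if it is truthful and, whatever the others report, no split gives an agent more utility than bidding her cost under her own name. It is *admissible* if it is also individually rational and budget-feasible.

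Let $R_{\rm con}(N,\theta)$ be the infimum of the approximation ratios that admissible mechanisms achieve on instances with at most $N$ agents. Define $R_{\rm lin}(N,\theta)\le R_{\rm con}(N,\theta)$ in the same way for linear valuations.

Randomization does not lower these quantities, even if all requirements are imposed only in expectation. Replacing allocations and payments by their expectations preserves utilities and, by concavity, does not decrease the value.

The map $t\mapsto(t-1)/(1-e^{-t})$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Hence $\Gamma$ is well defined, continuous and strictly increasing. Also $\Gamma(\kappa)=\kappa+1/(1-e^{-t})$, which lies between $\kappa+1$ and $\kappa+e/(e-1)$.

## 3 A Split-Proof Mechanism for Divisible Agents

### 3.1 The Mechanism

The mechanism spends money in two ways. A budget $s$ goes to a *market*, where an agent who supplies a quantity $y$ is paid the price at which $y$, together with the others' competitive supply, would exhaust $s$. The rest funds a *retainer* for the most valuable agent.

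The parameters are an integer $N\ge1$ and numbers $s,\omega,\alpha\in(0,1)$ and $\rho>0$ such that
$$\delta:=s\ln\frac1{1-\omega}\le1\qquad\text{and}\qquad s+\rho\alpha(3+\ln N)\le1.\tag{2}$$
In describing the mechanism, we write $c_i$ for the bid of $i$.

**Plans:** Let $\mu$ be the measure on $[0,\omega]$ with density $s/(1-w)$. Its total mass is $\delta$. A *plan* is a non-decreasing function $\xi:[0,\omega]\to[0,1]$. One can think of a service as cut into parallel slices, where slice $w$ is hired to extent $\xi(w)$ and its value is weighted by $w$. The *work*, *yield* and *score* of a plan are
$$X(\xi)=\int\xi\,d\mu,\qquad Y_i(\xi)=\int v_i(\xi(w))\,d\mu,\qquad G_i(\xi)=\int w\,v_i(\xi(w))\,d\mu.$$

**Competitive Supply:** For $z\ge0$, let $\pi_i(z)=\max_{x\in[0,1]}(zv_i(x)-c_ix)$. Let $d_i(z)$ be the largest maximizer, and put $\nu_i(z)=v_i(d_i(z))$. Both $d_i$ and $\nu_i$ are non-decreasing. For $z>0$, the value $v_i(x)$ of any maximizer $x$ is a subgradient of the convex function $\pi_i$. Hence all maximizers have the same value for all but countably many $z$, and $\pi_i(z)=\int_0^z\nu_i$.

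At a price $\gamma>0$ per unit of score, the plan $\xi_i^\gamma(w)=d_i(\gamma w)$ maximizes $\gamma G_i-c_iX$. We write
$$S_i(\gamma)=G_i(\xi_i^\gamma),\qquad Y_i^\gamma=Y_i(\xi_i^\gamma),\qquad S_{-i}=\sum_{j\ne i}S_j.$$
Each $S_i$ is bounded, non-decreasing, and positive for large $\gamma$. It is continuous by dominated convergence. So there is a unique *clearing price* $\gamma^*$ with $\gamma^*\sum_iS_i(\gamma^*)=s$. Put $y_i^*=S_i(\gamma^*)$.

**Market Payments:** The function $s/\gamma-S_{-i}(\gamma)$ is continuous and strictly decreasing. Let $\gamma_i(y)$ be its inverse, so that
$$y+S_{-i}(\gamma_i(y))=s/\gamma_i(y).$$
The payment for score $y$ is
$$P_i(y)=y\,\gamma_i(y)=s-\gamma_i(y)\,S_{-i}(\gamma_i(y)).$$
If $n=1$, then $\gamma_i(0)$ is undefined and we set $P_i(0)=s$. The function $P_i$ is continuous and non-decreasing, and it does not depend on $c_i$. Moreover, $\gamma_i(y_i^*)=\gamma^*$.

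**The Retainer:** Let $i^*$ maximize $V_i$, with ties broken by name, and let $V'=\max_{j\ne i^*}V_j$. Define
$$\alpha_n=\alpha\min\Big\{1,\frac{1+\ln N}{1+\ln n}\Big\},\qquad K=\begin{cases}\alpha\,(\ln N+2V_{i^*}/V)&\text{if }V_{i^*}>V/2,\\ \alpha_n\ln(V_{i^*}/V')&\text{otherwise.}\end{cases}$$
For extra work $r$, agent $i^*$ is paid
$$H_{i^*}(r)=\rho\big(K+\min\{v_{i^*}(r)/V_{i^*},\,\alpha_n\}\big).$$
For all other agents, $H_i\equiv0$. In the second case of the definition of $K$ we have $V_{i^*}\le V-V_{i^*}\le(n-1)V'$, and so
$$0\le K\le\alpha_n\ln n\le\alpha(1+\ln N)-\alpha_n.\tag{3}$$
In both cases, $0\le H_{i^*}\le\rho\alpha(3+\ln N)$.

> **Mechanism 1: Clear-&-Retain**
>
> 1. For each agent $i$, choose a plan $\xi_i$ and a number $r_i\ge0$ that maximize
> $$P_i(G_i(\xi))+H_i(r)-c_i(X(\xi)+r)\quad\text{subject to}\quad X(\xi)+r\le1.$$
> 2. Let $y_i=G_i(\xi_i)$. Allocate $x_i=X(\xi_i)+r_i$ and pay $p_i=P_i(y_i)+H_i(r_i)$.

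A maximizer exists by Helly's selection theorem and dominated convergence. Ties may be broken arbitrarily. Throughout this section, let $L=\theta(3+\ln N)$.

**Theorem 3.1.** *Under (2), Clear-&-Retain is admissible on instances of every size. For every $N$ and $\theta$, there are parameters for which its approximation ratio on instances with $n$ agents is at most*
$$(20+L)\max\Big\{1,\frac{1+\ln n}{1+\ln N}\Big\}.$$
*In particular, $R_{\rm con}(N,\theta)\le\theta\ln N+23$.*

### 3.2 Budget-Feasibility and Split-Proofness

Each agent receives her best option from a menu that does not depend on her bid, and doing no work gives her non-negative utility. So the mechanism is truthful and individually rational. The other two properties follow because a monopolist never supplies more than a price-taker.

**Lemma 3.1.** *For every agent, $y_i\le y_i^*$. Consequently $\sum_iP_i(y_i)\le s$, and the mechanism is budget-feasible.*

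*Proof.* Suppose that $y_i>y_i^*$, and let $\xi^*=\xi_i^{\gamma^*}$. By the optimality of $\xi^*$ at price $\gamma^*$,
$$c_i\big(X(\xi_i)-X(\xi^*)\big)\ge\gamma^*(y_i-y_i^*)>0.$$
So $(\xi^*,r_i)$ is a feasible option. Since $\gamma_i(y_i)<\gamma^*$, we have
$$P_i(y_i)-c_iX(\xi_i)<\gamma^*y_i-c_iX(\xi_i)\le\gamma^*y_i^*-c_iX(\xi^*)=P_i(y_i^*)-c_iX(\xi^*).$$
This contradicts the choice of $\xi_i$. Hence $\sum_iP_i(y_i)\le\gamma^*\sum_iy_i^*=s$, and (2) leaves room for the retainer. ∎

**Lemma 3.2.** *Clear-&-Retain is split-proof.*

*Proof.* Let agent $i$ split, and let her names $j$ receive the options $(\xi_j,r_j)$ with scores $y_j$. Hats denote quantities of the split instance. Under her own name she could choose
$$\xi=\sum_j\ell_j\xi_j,\qquad r=\sum_j\ell_jr_j.$$
This option is feasible and has the same true cost, because $X(\xi)+r=\sum_j\ell_jx_j$. By (1), $G_i(\xi)\ge y:=\sum_jy_j$, and $v_i(r)\ge v^j(r_j)$ for each $j$. It suffices to show that this option pays at least as much as the split.

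*Market payments.* If $y=0$, her names receive nothing from the market. Otherwise, let $g_j=\hat\gamma_j(y_j)$ be the price paid to name $j$. Lemma 3.1 gives $g_j\ge\hat\gamma^*$. So each of her other names $l$ satisfies $\hat S_l(g_j)\ge\hat y_l^*\ge y_l$. The supply $S_{-i}$ of the remaining agents is unchanged, and therefore
$$s/g_j=y_j+\sum_{l\ne j}\hat S_l(g_j)+S_{-i}(g_j)\ge y+S_{-i}(g_j).$$
This means that $g_j\le\gamma_i(y)$. Hence $\sum_jy_jg_j\le P_i(y)\le P_i(G_i(\xi))$.

*The retainer.* There is nothing to prove unless one of her names $j$ holds the retainer. In that case let $\lambda=v^j(1)/V_i<1$. Then $V_i$ strictly exceeds the value of every other agent, so $i=i^*$ in the original instance. Let $\hat\alpha=\alpha_{\hat n}\le\alpha_n$ and $a=\min\{v^j(r_j)/v^j(1),\hat\alpha\}$. We have
$$\min\{v_i(r)/V_i,\alpha_n\}\ge\lambda a\ge a-(1-\lambda)\hat\alpha.$$
It remains to show that $K-\hat K\ge(1-\lambda)\hat\alpha$. By (1), the split does not change $V$. There are three cases.

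*Case 1: $\lambda V_i>V/2$.* Then $K-\hat K=2\alpha(1-\lambda)V_i/V\ge(1-\lambda)\alpha$.

*Case 2: $V_i>V/2\ge\lambda V_i$.* By (3) for the split instance, $K\ge\alpha(1+\ln N)\ge\hat K+\hat\alpha$.

*Case 3: $V_i\le V/2$.* Since $\hat V'\ge V'$, we get $K\ge\hat\alpha\ln(V_i/V')\ge\hat K+\hat\alpha\ln(1/\lambda)\ge\hat K+(1-\lambda)\hat\alpha$. ∎

### 3.3 The Approximation Guarantee

Let $\mathrm{ALG}=\sum_iv_i(x_i)$, and define
$$\beta=s\omega,\qquad\eta=\frac{3\theta\omega}{(1-\omega)^2}.$$
The next lemma is the main tool for all of our upper bounds.

**Lemma 3.3.** *Assume that $\eta\le1$. Assume also that $\rho\ge\theta/(1-\alpha)$, or that valuations are linear and $\rho>\theta$. Then either $\mathrm{ALG}\ge(1-\eta)\beta\,\mathrm{OPT}$, or both of the following hold:*

(a) $\mathrm{ALG}\ge(1-\eta)\beta\,\mathrm{OPT}-(1-\alpha_n)V_{i^*}$;

(b) $\mathrm{ALG}\ge\beta\,\mathrm{OPT}_{-i^*}+(1-\delta)\alpha_nV_{i^*}$.

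*For linear valuations, the factor $1-\delta$ in (b) can be dropped.*

We first use it to prove the theorem.

*Proof of Theorem 3.1.* Admissibility was shown in Section 3.2. Let $R=20+L$, and take
$$\omega=\tfrac18,\qquad s=\tfrac{16}R,\qquad\alpha=\tfrac1{R-3},\qquad\rho=\tfrac\theta{1-\alpha}.$$
Then $\delta\le s/7\le3/R$ and $s+\rho\alpha(3+\ln N)=16/R+L/(R-4)\le1$, so (2) holds. Moreover, $\eta<1/2$ and $\beta=2/R$. Thus $(1-\eta)\beta\ge1/R$ and $(1-\delta)\alpha\ge1/R$. Since $\mathrm{OPT}\le\mathrm{OPT}_{-i^*}+V_{i^*}$, both alternatives of Lemma 3.3 give $\mathrm{ALG}\ge(\alpha_n/\alpha)\,\mathrm{OPT}/R$. ∎

The proof of Lemma 3.3 needs three auxiliary statements. The first shows that price-taking agents would deliver enough value. Let $Y^*=\sum_iY_i^{\gamma^*}$.

**Lemma 3.4.** *For every price $\gamma$ and every set $T$ of agents,*
$$\beta\,\mathrm{OPT}_T\le\sum_{i\in T}\big(Y_i^\gamma-S_i(\gamma)\big)+s/\gamma.$$
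*In particular, $Y^*\ge\beta\,\mathrm{OPT}$.*

*Proof.* By the choice of $\mu$,
$$Y_i^\gamma-S_i(\gamma)=s\int_0^\omega\nu_i(\gamma w)\,dw=\frac s\gamma\,\pi_i(\gamma\omega).$$
Evaluating the maximand of each $\pi_i$ at an optimal allocation for $T$ gives $\sum_{i\in T}\pi_i(\gamma\omega)\ge\gamma\omega\,\mathrm{OPT}_T-1$. ∎

Let $\sigma_i=P_i(y_i)/s$ be the share of the market budget paid to $i$, so that $\sum_i\sigma_i\le1$. Call $i$ *dominant* if $x_i<1$ and $\sigma_i>2/(3-\omega)$. By monotonicity and Jensen's inequality,
$$v_i(x_i)\ge Y_i(\xi_i)+(1-\delta)v_i(r_i).\tag{4}$$
For linear $v_i$, we have $v_i(x_i)=Y_i(\xi_i)+v_i(r_i)$.

The second statement bounds the loss caused by market power.

**Lemma 3.5.** *If $i$ is not dominant, then $v_i(x_i)\ge Y_i^{\gamma^*}-\eta\sigma_iY^*$.*

*Proof.* If $x_i=1$, then $v_i(x_i)=V_i\ge Y_i^{\gamma^*}$. So assume that $x_i<1$ and $\sigma_i\le2/(3-\omega)<1$. In particular, $n\ge2$. Put
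$$\gamma=\gamma_i(y_i)\ge\gamma^*,\qquad S=S_{-i}(\gamma),\qquad\gamma'=(1-\sigma_i)\gamma^*.$$
Then $\sigma_i=y_i/(y_i+S)$. For $y\ge y_i$,
$$P_i(y)=\frac{sy}{y+S_{-i}(\gamma_i(y))}\ge\frac{sy}{y+S},$$
with equality at $y=y_i$. The derivative of the right-hand side at $y_i$ is $(1-\sigma_i)\gamma\ge\gamma'$.

Let $\zeta=\max\{\xi_i,\xi_i^{\gamma'}\}$. For small $\varepsilon>0$, the plan $(1-\varepsilon)\xi_i+\varepsilon\zeta$ is feasible together with $r_i$. By concavity, its score is at least $y_i+\varepsilon(G_i(\zeta)-y_i)$. Letting $\varepsilon\to0$, the optimality of $\xi_i$ gives
$$\gamma'G_i(\zeta)-c_iX(\zeta)\le\gamma'G_i(\xi_i)-c_iX(\xi_i).$$
Wherever $\zeta(w)\ne\xi_i(w)$, the point $\zeta(w)$ maximizes $\gamma'wv_i(x)-c_ix$. Hence, for almost every $w$, either $\xi_i(w)\ge d_i(\gamma'w)$ or $\xi_i(w)$ is also a maximizer. It follows that $v_i(\xi_i(w))\ge\nu_i(\gamma'w)$ almost everywhere. By (4), $v_i(x_i)\ge Y_i^{\gamma'}$.

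The density of $\mu$ is at most $s/(1-\omega)$, and $\pi_i(g\omega)/g=\max_x(\omega v_i(x)-c_ix/g)$ for every $g>0$. Therefore
$$Y_i^{\gamma^*}-Y_i^{\gamma'}\le\frac s{1-\omega}\Big(\frac{\pi_i(\gamma^*\omega)}{\gamma^*}-\frac{\pi_i(\gamma'\omega)}{\gamma'}\Big)\le\frac{s\theta}{1-\omega}\Big(\frac1{\gamma'}-\frac1{\gamma^*}\Big)=\frac\theta{1-\omega}\cdot\frac s{\gamma^*}\cdot\frac{\sigma_i}{1-\sigma_i}.$$
Finally, $s/\gamma^*=\sum_jy_j^*\le\omega Y^*$ and $1/(1-\sigma_i)\le3/(1-\omega)$. ∎

The third statement shows that a dominant agent holds the retainer, and that her market work makes up for all the other agents.

**Lemma 3.6.** *If $\eta\le1$ and $i$ is dominant, then $i=i^*$ and $Y_i(\xi_i)\ge\beta\,\mathrm{OPT}_{-i}$.*

*Proof.* Let $M=\int w\,d\mu$ and $j\ne i^*$. Comparing $\xi_{i^*}^{\gamma^*}$ with the constant plan $1$ gives
$$\gamma^*y^*_{i^*}\ge\gamma^*MV_{i^*}-\theta\delta\ge\gamma^*y_j^*-\theta\delta.$$
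Also $\gamma^*(y_j^*+y^*_{i^*})\le s$, and $\theta\delta/s\le\theta\omega/(1-\omega)\le\eta/3$. Hence $\sigma_j\le\gamma^*y_j^*/s\le2/3$, so $j$ is not dominant.

The second claim is trivial for $n=1$. Otherwise, let $\gamma=\gamma_i(y_i)$ and $S=S_{-i}(\gamma)$. Dominance gives $S<(1-\omega)y_i/2$. For each $j$, the function $w\mapsto\nu_j(\gamma w)/(1-w)$ is non-decreasing on $[0,\omega]$. So Chebyshev's integral inequality gives $S_j(\gamma)\ge\frac\omega2Y_j^\gamma$. Using Lemma 3.4 and $s/\gamma=y_i+S$, we obtain
$$\beta\,\mathrm{OPT}_{-i}\le\sum_{j\ne i}Y_j^\gamma+y_i\le\frac{2S}\omega+y_i\le\frac{y_i}\omega\le Y_i(\xi_i).\qquad∎$$

*Proof of Lemma 3.3.* If no agent is dominant, summing Lemma 3.5 over all agents gives $\mathrm{ALG}\ge(1-\eta)Y^*\ge(1-\eta)\beta\,\mathrm{OPT}$.

Otherwise, $i=i^*$ is the only dominant agent. We claim that $v_i(r_i)\ge\alpha_nV_i$. Suppose not. Since $x_i<1$, we can increase $r_i$ by a small $\varepsilon>0$. By concavity, $v_i(r_i)$ then grows by at least $\varepsilon(V_i-v_i(r_i))>\varepsilon(1-\alpha)V_i$. If $v_i$ is linear, it grows by exactly $\varepsilon V_i$. Under either assumption on $\rho$, the retainer grows by more than $\theta\varepsilon\ge c_i\varepsilon$. This contradicts the choice of $r_i$.

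For (a), sum Lemma 3.5 over the other agents and add $v_i(x_i)\ge\alpha_nV_i\ge Y_i^{\gamma^*}-(1-\alpha_n)V_i$. For (b), combine the claim with Lemma 3.6 and (4), or with the linear version of (4). ∎

### 3.4 Clear-&-Retain for Large Markets

**Theorem 3.2.** *With suitable parameters, Clear-&-Retain has the following ratios on instances with at most $N$ agents.*

(i) *For concave valuations, it has ratio $e/(e-1)+O(\sqrt L)$ as $L\to0$.*

(ii) *For linear valuations, it has ratio $\Gamma(\kappa)+o(1)$ as $\theta\to0$ and $\theta\ln N\to\kappa<\infty$.*

*Proof.* Here $\alpha_n=\alpha$.

(i) Take $\omega=1-1/e$, $s=\alpha=1-\sqrt L$ and $\rho=\theta/\sqrt L$. Then (2) holds, $\rho=\theta/(1-\alpha)$, and $\eta=O(\theta)=O(L)$. Since $V_{i^*}\le\mathrm{OPT}$, Lemma 3.3 gives $\mathrm{ALG}\ge((1-\eta)\beta-\sqrt L)\,\mathrm{OPT}$, where $\beta=(1-\sqrt L)(1-1/e)$.

(ii) Let $L'=(1+\theta)L$, which tends to $\kappa$, and let $t\ge1$ solve $t=1+L'(1-e^{-t})$. Take
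$$s=1/t,\qquad\omega=1-e^{-t},\qquad\alpha=\beta=1/\Gamma(L'),\qquad\rho=(1+\theta)\theta.$$
Then $\delta=1$ and $s+\rho\alpha(3+\ln N)=s+L'\beta=1$, so (2) holds. Since $t$ stays bounded, $\eta\to0$. Both alternatives of Lemma 3.3 give $\mathrm{ALG}\ge(1-\eta)\beta\,\mathrm{OPT}$. ∎

## 4 Lower Bounds for Divisible Agents

**Theorem 4.1.** *For all $N$ and $\theta$, we have $R_{\rm lin}(N,\theta)\ge\theta\big(\ln N-\ln(\ln N+2)\big)$.*

**Theorem 4.2.** *Consider a sequence of pairs $(N,\theta)$ with $\theta N\to\infty$ and $\theta\ln N\to\kappa<\infty$. Then $\liminf R_{\rm lin}(N,\theta)\ge\Gamma(\kappa)$. If $\kappa>0$ and $\Gamma(\kappa)<e$, then $\liminf R_{\rm con}(N,\theta)>\Gamma(\kappa)$.*

Throughout this section, we consider an admissible mechanism with ratio $R=1/\beta$ on instances with at most $N$ agents.

### 4.1 Shedding One Unit at a Time

A *unit agent* has valuation $v(x)=x$. Fix $q\ge1$, and let $f_j$ be the piecewise linear function through the points $((r/j)^q,r)$ for $r=0,\dots,j$. It is concave, and $f_j(x)\le jx^{1/q}$. For $q=1$ it is linear.

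For $1\le j\le N$, the instance $I_j$ consists of agent $1$ with valuation $f_j$ and of unit agents $j+1,\dots,N$. All costs equal $\theta$. Let $a_j$ and $u_j$ be the allocation and the utility of agent $1$ in $I_j$.

**Lemma 4.1.** *We have $a_j\ge\max\{0,\beta-1/(\theta j)\}^q$. For $j<N$,*
$$u_{j+1}\ge u_j+\theta a_j\Big(1-\Big(\frac j{j+1}\Big)^q\Big).$$

*Proof.* In $I_j$ we have $\mathrm{OPT}\ge j$. By individual rationality and budget-feasibility, the unit agents contribute value at most $1/\theta$. So $f_j(a_j)\ge\beta j-1/\theta$, which gives the first claim.

In $I_{j+1}$, let agent $1$ move the last linear piece of her service to the name $j+1$, and bid $\theta$ under both names. The mechanism then sees $I_j$. Her own name is paid $u_j+\theta a_j$ for work of true cost $\theta(j/(j+1))^qa_j$. The payment to the other name covers its true cost, by individual rationality. Split-proofness gives the second claim. ∎

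*Proof of Theorem 4.1.* Take $q=1$ and $J=\lceil R/\theta\rceil$. If $J\le N$, then Lemma 4.1 and $u_J\ge0$ give
$$u_N\ge\sum_{j=J}^{N-1}\frac{\theta\beta-1/j}{j+1}\ge\theta\beta\ln\frac{N+1}{J+1}-\frac1J\ge\theta\beta\Big(\ln\frac N{R/\theta+2}-1\Big).\tag{5}$$
If $J>N$, the last expression is negative, so the bound on $u_N$ still holds. Agent $1$ is alone in $I_N$, so $a_N\ge\beta$. Her payment $u_N+\theta a_N$ is at most $1$. Hence $R\ge\theta\ln\frac N{R/\theta+2}$. Either $R\ge\theta\ln N$, or substituting $R/\theta<\ln N$ on the right gives the theorem. ∎

**Remark 4.1.** The first condition in (1) cannot be dropped. If agents can hide part of their service, the same argument works without the unit agents. It gives $u_{j+1}\ge u_j+\theta\beta/(j+1)$ for every $j$, so no finite ratio is possible even for one agent.

**Remark 4.2.** Let $\theta=1$ and $\varepsilon\in(0,1]$. Theorem 3.1 with $N=\lceil e^{22/\varepsilon}\rceil$ gives a single mechanism with ratio $(1+\varepsilon)\ln n+O(1/\varepsilon)$ for all $n$. No single mechanism has finite ratios $(1+o(1))\ln n$ for all $n$. Indeed, if its ratio for one agent is $R_1$, then $a_N\ge1/R_1$, and (5) gives $(1-1/R_1)R\ge\ln\frac N{R+2}-1$.

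### 4.2 Imitating a Large Market

Above we used only $u_J\ge0$. We now show that agent $1$ already earns a constant at the start of the chain.

Consider a sequence as in Theorem 4.2, and suppose that a fixed ratio $1/\beta$ is attained along it. Note that $\theta\to0$. Let $J=\min\{N,\lceil\theta^{-2}\rceil\}$, so that $\theta J\to\infty$ and $\theta\ln J\to0$.

**Lemma 4.2.** *Fix $t>0$, and let $\bar z=1-(1+t)e^{-t}$. Then $u_J\ge(\beta-e^{-t})/\bar z-o(1)$.*

*Proof.* Let $\omega=1-e^{-t}$. Draw $Z_1,\dots,Z_J$ independently from the distribution function $F(z)=e^{-t}/(1-z)$ on $[0,\omega]$. It has an atom of mass $e^{-t}$ at $0$, and its mean is $\bar z>0$. Write $\tilde z$ for $z$ rounded up to a multiple of $\omega/J$. Let $h=(1-J^{-1/4})/(J\bar z)$, which is eventually at most $\theta$.

In $I_J$, let agent $1$ split into her $J$ linear pieces, under the names $1,\dots,J$, with bids $h\tilde Z_1,\dots,h\tilde Z_J$. The mechanism sees $N$ unit agents. Her true cost is at most $\theta$, so
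$$u_J\ge\sum_{r\le J}\mathbb E[p_r]-\theta.$$

Fix a name $r\le J$ and the other bids. Let $x(z)$ and $p(z)$ be its allocation and payment at the bid $h\tilde z$. Fact 2.1 implies that $p(z)\ge h\big(zx(z)+\int_z^\omega x\big)$. Since $zF'+F=F'$, we get
$$\frac{\mathbb E[p_r]}h\ge\int_0^\omega x(z)\big(zF'(z)+F(z)\big)\,dz=\int_0^\omega x(z)F'(z)\,dz\ge\mathbb E[x_r]-e^{-t}.$$

By Chebyshev's inequality, the first $J$ bids sum to at most $1$ with probability $1-o(1)$. In that event, the optimum of the reported instance is at least $J$. The remaining agents contribute at most $1/\theta=o(J)$. Hence $\sum_{r\le J}\mathbb E[x_r]\ge(\beta-o(1))J$. The lemma follows because $hJ\to1/\bar z$. ∎

*Proof of Theorem 4.2.* Uniformly for $j\ge J$, we have $a_j\ge\beta^q-o(1)$ and $1-(j/(j+1))^q=(q+o(1))\ln(1+1/j)$. So Lemma 4.1 gives
$$u_N-u_J\ge(q\beta^q-o(1))\,\theta\ln(N/J)=\kappa q\beta^q-o(1).$$
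Since $u_N\le1$, Lemma 4.2 yields
$$\frac{\beta-e^{-t}}{\bar z}+\kappa q\beta^q\le1.\tag{6}$$
This holds whenever the ratio $1/\beta$ is attained along some subsequence. For linear valuations we may use $q=1$, and for concave valuations any $q\ge1$.

Let $t\ge1$ solve $t=1+\kappa(1-e^{-t})$, and let $\beta_0=(1-e^{-t})/t=1/\Gamma(\kappa)$. At $\beta=\beta_0$ and $q=1$, the left-hand side of (6) equals $1/t+\kappa\beta_0=1$. It is strictly increasing in $\beta$. Hence $\beta\le\beta_0$, which proves the first claim.

If $\kappa>0$ and $\beta_0>1/e$, then $q\beta_0^q>\beta_0$ for $q$ slightly larger than $1$. For such a $q$, inequality (6) fails at $\beta_0$, and therefore also for all $\beta$ above some $\beta_1<\beta_0$. This proves the second claim. ∎

**Corollary 4.1.** *If $\theta N\to\infty$, then $R_{\rm lin}(N,\theta)=(1+o(1))\,\Gamma(\theta\ln N)$. The same holds for $R_{\rm con}$ if $\theta\ln N$ tends to $0$ or to $\infty$, but not if it tends to a constant in $(0,1.6]$.*

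*Proof.* By passing to subsequences, we may assume that $\theta\ln N\to\kappa\in[0,\infty]$. For $\kappa=\infty$, use Theorems 3.1 and 4.1 together with $\Gamma(x)=x+O(1)$. For finite $\kappa$, use Theorems 3.2 and 4.2, and note that $\Gamma(1.6)<2.7<e$. ∎

## 5 Multiple Levels of Service

Now let each agent offer at most $k$ whole levels of equal cost, with non-increasing marginal values. As in the all-in setting of [1], the cost and the bid for an entire service are at most $1$. A split distributes an agent's levels among names of positive value, and each name offers its levels in decreasing order of value.

**Theorem 5.1.** *On instances with at most $N$ agents, every deterministic admissible mechanism has ratio at least $\min\{N,k\}$. Some deterministic admissible mechanism has ratio $N$. Thus the optimal ratio is exactly $N$ when $k\ge N$.*

*Proof.* Let $m=\min\{N,k\}\ge2$. Consider one agent with $m$ levels of value $1$ each and total cost $1$. She can offer each level under its own name and bid $1$ for each. A mechanism with a finite ratio must hire one of these names and pay it the whole budget. This gives her utility $1-1/m$. If she sells $x$ levels when honest, split-proofness requires $1-x/m\ge1-1/m$. So $x\le1$, while $\mathrm{OPT}=m$.

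For the upper bound, do nothing if $n>N$. Otherwise, buy from $i^*$ the fewest levels that are worth at least $V/N$, and pay her $1$. This is possible because $V_{i^*}\ge V/n$, and it gives ratio $N$ because $\mathrm{OPT}\le V$.

Bids are ignored, so the mechanism is truthful. It is clearly individually rational and budget-feasible. If one name of a splitting agent is hired, then she would also have been hired without splitting. She would have received the same payment and needed no more levels to reach $V/N$. ∎

## 6 Conclusion and Future Work

Affordability yields constant ratios only as long as identities are fixed. When divisible agents can split, the ratio is governed by $\theta\ln N$, and for linear valuations with $\theta N\to\infty$ we have determined it asymptotically.

Three questions remain open. For concave valuations, we do not know the limiting ratio when $\theta\ln N$ tends to a positive constant. For whole levels with $k<N$, we do not know whether a deterministic ratio of $O(k)$ is possible. Finally, Clear-&-Retain solves an optimization problem exactly for each agent, and we have not given a polynomial-time implementation that preserves exact split-proofness.
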